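\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}

\title{A short proof of minimaxity under the half-Cauchy prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits a theorem of Maruyama and Matsuda (2024): for $p\geq 7$, the
half-Cauchy prior yields a minimax Bayes estimator of a $p$-variate normal mean under
quadratic loss. Their proof treats three ranges of $p$ separately and relies on interval
arithmetic. We give an elementary proof that covers all $p\geq 7$ at once and needs no
computer. It uses a Riccati equation for the shrinkage factor and the first four terms
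of a power series.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $y$ follow the hierarchical model
\begin{equation}\label{model}
 y\mid\beta\sim\mathcal{N}_p(\beta,I_p),\qquad
 \beta\mid\kappa\sim\mathcal{N}_p\Bigl(0,\frac{1-\kappa}{\kappa}I_p\Bigr),\qquad
 \pi(\kappa)\propto\kappa^{-1/2}(1-\kappa)^{-1/2},
\end{equation}
where $0<\kappa<1$. The scale $\lambda=\sqrt{(1-\kappa)/\kappa}$ then has the half-Cauchy
density, proportional to $1/(1+\lambda^2)$ on $(0,\infty)$. Under the loss
$\|\hat\beta-\beta\|^2$, the Bayes estimator of $\beta$ is
\begin{equation}\label{estimator}
 \hat\beta=(1-\E[\kappa\mid y])\,y
 =\left(1-\frac{\int_0^1\kappa^{(p+1)/2}(1-\kappa)^{-1/2}e^{-\kappa\|y\|^2/2}\,\rd\kappa}
 {\int_0^1\kappa^{(p-1)/2}(1-\kappa)^{-1/2}e^{-\kappa\|y\|^2/2}\,\rd\kappa}\right)y.
\end{equation}
The minimax risk in this problem is $p$, the constant risk of the estimator $y$
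\citep[see][]{FSW-2018}. \citet{PS-2012} recommended the half-Cauchy prior as a default
and studied the risk of \eqref{estimator} numerically. \citet{MM-2024} then proved the
following result.

\begin{theorem}\label{thm:main}
For every $p\geq 7$, the estimator \eqref{estimator} is minimax.
\end{theorem}

Their proof, the only earlier one known to us, expresses Stein's unbiased risk estimate
through two ratios of confluent hypergeometric functions and bounds the ratios separately.
It distinguishes the cases $p\geq 11$, $p=8,9,10$ and $p=7$, and it uses Cardano's formula
and interval arithmetic on polynomials of degree up to $20$.

We also work with the unbiased risk estimate, but we examine it only at the first point
where it could reach $p$. A Riccati equation gives its derivative at that point, and a
rough bound on the shrinkage factor shows that this derivative has the wrong sign. The
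rough bound is proved in the same way. Such first-crossing arguments are a standard tool
for ratios of hypergeometric functions; see \citet[Section~2]{Segura-2024}.

Earlier general results do not apply to \eqref{model}. Among the priors
$\pi(\kappa)\propto\kappa^{a-1}(1-\kappa)^{b-1}$, \citet{Berger-1976} and
\citet{Faith-1978} deal with $b\geq 1$, and the conditions of \citet{Maruyama-1998} and
\citet{MM-2023} for $b<1$ exclude $a=b=1/2$. The condition of \citet{Baranchik-1970} fails
because the shrinkage factor is not monotone \citep[Lemma~3.2]{MM-2023}.

Section~\ref{sec:sure} presents the risk estimate and the Riccati equation, and
Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. The two lemmas needed are proved in
Appendices~\ref{app:riccati} and~\ref{app:bound}. We treat only the half-Cauchy prior, and
do not revisit the sufficient condition of \citet{MM-2024} for other values of $(a,b)$.

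\section{The shrinkage factor and Stein's unbiased risk estimate}
\label{sec:sure}
Put $q=(p+1)/2$ and $w=\|y\|^2/2$, and define
\[
 k(w)=\E[\kappa\mid y]
 =\frac{\int_0^1\kappa^{q}(1-\kappa)^{-1/2}e^{-w\kappa}\,\rd\kappa}
 {\int_0^1\kappa^{q-1}(1-\kappa)^{-1/2}e^{-w\kappa}\,\rd\kappa},
 \qquad \phi(w)=wk(w).
\]
We call $\phi$ the shrinkage factor. It is smooth on $[0,\infty)$, with $\phi(0)=0$ and
$0<\phi(w)<w$ for $w>0$.

By the identity of \citet{Stein-1981}, if $g\colon\mathbb{R}^p\to\mathbb{R}^p$ is smooth,
and $g$ and its first derivatives grow at most polynomially, then
\[
 \E_\beta\|y+g(y)-\beta\|^2=p+\E_\beta\bigl[\|g(y)\|^2+2\operatorname{div}g(y)\bigr].
\]
This applies to $g(y)=-k(w)y$, since $0<k<1$ and
$|k'|=\operatorname{Var}(\kappa\mid y)\leq 1$. For this $g$ we have $\|g\|^2=2\phi^2/w$ and
$\operatorname{div}g=-(p-2)\phi/w-2\phi'$. Hence
\begin{equation}\label{risk}
 \E_\beta\|\hat\beta-\beta\|^2=p-2\,\E_\beta\bigl[G(w)/w\bigr],
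\end{equation}
where
\begin{equation}\label{G.1}
 G=\phi\,(p-2-\phi)+2w\phi'.
\end{equation}
The derivative in \eqref{G.1} can be eliminated by a Riccati equation.

\begin{lemma}\label{lem:riccati}
For $w\geq 0$,
\begin{equation}\label{riccati}
 2w\phi'=\phi-2(w-\phi)(\phi-q).
\end{equation}
\end{lemma}

Equation \eqref{riccati} is a form of Kummer's differential equation. It amounts to a
relation between the first two posterior moments of $\kappa$, of the kind used in the risk
formulas of \citet{PS-2012}. Appendix~\ref{app:riccati} derives it directly. Substituting
it into \eqref{G.1} and using $2q=p+1$, we get
\begin{equation}\label{G.2}
 G=\phi\,(\phi-2)-2w(\phi-q).
\end{equation}

\section{Minimaxity for $p\geq 7$ (Proof of Theorem~\ref{thm:main})}
\label{sec:proof}
Let $p\geq 7$, so that $q\geq 4$. By \eqref{risk}, it is enough to show that $G(w)>0$ for
all $w>0$.

At any $w>0$ with $\phi\leq q$, formula \eqref{G.2} and the inequality $w>\phi$ give
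\begin{equation}\label{easy}
 G\geq\phi\,(\phi-2)+2\phi\,(q-\phi)=\phi\,(2q-2-\phi)>0.
\end{equation}
In particular $G>0$ on $(0,q]$. Suppose that $G$ has a positive zero, and from now on let
$w$ be the smallest one. At this point $G'\leq 0$, and $\phi>q\geq 4$ by \eqref{easy}.
Setting $G=0$ in \eqref{G.1} and \eqref{G.2} gives
\begin{equation}\label{at.zero}
 -2w\phi'=\phi\,(p-2-\phi),\qquad 2w(\phi-q)=\phi\,(\phi-2).
\end{equation}
We differentiate \eqref{G.2} and then insert \eqref{at.zero}:
\begin{equation}\label{G.prime}
 G'=-2(w+1-\phi)\phi'-2(\phi-q)
 =\frac{\phi}{w}\bigl\{(w+1-\phi)(p-2-\phi)-(\phi-2)\bigr\}.
\end{equation}

By Lemma~\ref{lem:bound} below, $\phi<8q/7$, or equivalently $\phi-q<\phi/8$. The second
equation in \eqref{at.zero} therefore yields $w>4(\phi-2)$. Thus
\[
 w+1-\phi>3\phi-7>0,\qquad
 p-2-\phi>p-2-\frac{8q}{7}=\frac{3(p-6)}{7}\geq\frac37.
\]
It follows that the expression in braces in \eqref{G.prime} exceeds
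\[
 \frac37(3\phi-7)-(\phi-2)=\frac{2\phi-7}{7}>0,
\]
which contradicts $G'\leq 0$. Hence $G>0$ on $(0,\infty)$, and the risk \eqref{risk} is
less than $p$ for every $\beta$. \qed

\medskip
The bound on $\phi$ invoked above is the following; Appendix~\ref{app:bound} contains its
proof.

\begin{lemma}\label{lem:bound}
If $p\geq 7$, then $\phi(w)<8q/7$ for all $w\geq 0$.
\end{lemma}

\appendix
\section{Proof of Lemma~\ref{lem:riccati}}
\label{app:riccati}
Expanding the exponential, write
\[
 F(w)=\frac{1}{B(q,1/2)}\int_0^1\kappa^{q-1}(1-\kappa)^{-1/2}e^{w(1-\kappa)}\,\rd\kappa
 =\sum_{n=0}^\infty t_n,\qquad
 t_n=\frac{B(q,n+1/2)}{B(q,1/2)}\,\frac{w^n}{n!}.
\]
This power series converges for every $w$, and its terms satisfy
\begin{equation}\label{terms}
 t_0=1,\qquad t_n=\frac{(2n-1)\,w}{n\,(p+2n)}\,t_{n-1}\quad(n\geq 1).
\end{equation}
Differentiation under the integral sign gives $F'=(1-k)F$, that is, $wF'=(w-\phi)F$. So,
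by \eqref{terms},
\begin{equation}\label{series}
 \phi F=wF-wF'=\sum_{n=1}^\infty(wt_{n-1}-nt_n)=q\sum_{n=0}^\infty\frac{2n}{2n-1}\,t_n.
\end{equation}
Subtracting $qF$, we obtain
\[
 (\phi-q)F=q\sum_{n=0}^\infty\frac{t_n}{2n-1},
\]
an identity that appears in hypergeometric notation in \citet[Appendix~A]{MM-2024}. Now
apply $2w\,\rd/\rd w$ to both sides. This multiplies $t_n$ by $2n$, so the right side
becomes $\phi F$ by \eqref{series}. The left side becomes
$\{2w\phi'+2(\phi-q)(w-\phi)\}F$. Division by $F$ gives \eqref{riccati}. \qed

\section{Proof of Lemma~\ref{lem:bound}}
\label{app:bound}
Suppose that the bound fails. Since $\phi(0)=0$, there is a smallest $w>0$ with
$\phi(w)=8q/7$. At this point $\phi'\geq 0$ and $\phi-q=\phi/8$, so \eqref{riccati} reads
\[
 0\leq 2w\phi'=\phi\Bigl(1-\frac{w-\phi}{4}\Bigr).
\]
Hence $w\leq\phi+4=4(p+8)/7$. For $j=2,4,6$ the ratio $(p+8)/(p+j)$ decreases in $p$, so
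$p\geq 7$ implies
\begin{equation}\label{ratios}
 \frac{w}{p+2}\leq\frac{20}{21},\qquad
 \frac{w}{p+4}\leq\frac{60}{77}<\frac45,\qquad
 \frac{w}{p+6}\leq\frac{60}{91}<1.
\end{equation}
On the other hand, \eqref{series} gives
\[
 0=\frac{(8q-7\phi)F}{2q}=\sum_{n=0}^\infty\frac{n-4}{2n-1}\,t_n.
\]
As in \citet[Appendix~B]{MM-2024}, we discard a nonnegative tail of the series. Because
$w$ is now bounded, we can afford to discard all the terms with $n\geq 4$. By
\eqref{terms} and \eqref{ratios},
\begin{align*}
 0&\geq 4-3t_1-\frac23\,t_2-\frac15\,t_3\\
 &=4-\frac{w}{p+2}\left\{3+\frac{w}{p+4}\Bigl(1+\frac{w}{2(p+6)}\Bigr)\right\}
 >4-\frac{20}{21}\Bigl(3+\frac45\cdot\frac32\Bigr)=0,
\end{align*}
a contradiction. \qed

\begin{thebibliography}{99}

\bibitem[Baranchik(1970)]{Baranchik-1970}
Baranchik, A.~J. (1970). A family of minimax estimators of the mean of a multivariate
normal distribution. \emph{Ann. Math. Statist.} \textbf{41} 642--645.

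\bibitem[Berger(1976)]{Berger-1976}
Berger, J.~O. (1976). Admissible minimax estimation of a multivariate normal mean with
arbitrary quadratic loss. \emph{Ann. Statist.} \textbf{4} 223--226.

\bibitem[Faith(1978)]{Faith-1978}
Faith, R.~E. (1978). Minimax Bayes estimators of a multivariate normal mean.
\emph{J. Multivariate Anal.} \textbf{8} 372--379.

\bibitem[Fourdrinier et~al.(2018)]{FSW-2018}
Fourdrinier, D., Strawderman, W.~E. and Wells, M.~T. (2018). \emph{Shrinkage Estimation}.
Springer, Cham.

\bibitem[Maruyama(1998)]{Maruyama-1998}
Maruyama, Y. (1998). A unified and broadened class of admissible minimax estimators of a
multivariate normal mean. \emph{J. Multivariate Anal.} \textbf{64} 196--205.

\bibitem[Maruyama and Matsuda(2023)]{MM-2023}
Maruyama, Y. and Matsuda, T. (2023). Minimaxity under half-Cauchy type priors.
arXiv:2308.09339.

\bibitem[Maruyama and Matsuda(2024)]{MM-2024}
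Maruyama, Y. and Matsuda, T. (2024). Minimaxity under the half-Cauchy prior.
arXiv:2406.08892.

\bibitem[Polson and Scott(2012)]{PS-2012}
Polson, N.~G. and Scott, J.~G. (2012). On the half-Cauchy prior for a global scale
parameter. \emph{Bayesian Anal.} \textbf{7} 887--902.

\bibitem[Segura(2024)]{Segura-2024}
Segura, J. (2024). On bounds for ratios of contiguous hypergeometric functions.
arXiv:2408.05573.

\bibitem[Stein(1981)]{Stein-1981}
Stein, C. (1981). Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.} \textbf{9} 1135--1151.

\end{thebibliography}

\end{document}
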